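# A Target-Preserving Switching Beamformer and the $(\ln n)^{3/2}$ Cost of a Switch for Dependent Sub-Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract—** Universal beamformers track non-stationary interference by competing in output power with the best piecewise-constant distortionless beamformer. For a temporally correlated target, this guarantee can force nearly complete cancellation of the target. Regret is therefore measured here on the unobserved error in the recovered waveform. The interference is an arbitrary bounded sequence. The target is any sub-Gaussian vector of known level $\sigma^2$, with no independence, martingale or mixing assumption. For a known steering vector, a causal distortionless beamformer is constructed whose weights may use the current snapshot. With $N$ sensors, $n$ snapshots and a dynamic range polynomial in $n$, its regret against $k$ switches is $O(\sigma^2(k+1)[\ln^{3/2}n+N\ln n\ln\ln n])$. A lower bound, using bounded non-Gaussian targets and interference of level $\sigma^2$ per sensor, shows that the exponent $3/2$ is necessary. For a fixed array and $2\le k\le n^{1-\varepsilon}$, the minimax regret is then $\Theta(\sigma^2k\ln^{3/2}n)$.

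**Index Terms—** Adaptive beamforming, signal cancellation, non-stationary environments, universal filtering, minimax regret.

## I. Introduction

An adaptive array recovers a waveform from a known direction in the presence of interference. The waveform is unavailable for training, so the classical design minimizes output power subject to unit gain on the target [2]. For a fixed weight vector, output power and waveform error differ by a constant, and minimizing one minimizes the other.

Universal beamformers carry this principle into unknown environments by blending candidate weights according to their past output power [3]. Mittal, Corey, Buck and Singer [1] apply it to rapidly changing scenes. Their universal switching beamformer has a stated output-power regret of order $k\ln(n/k)$ against $k$ switches, in line with results on switching prediction [4], [5]. Their simulations evaluate a different quantity, the squared error in the target estimate.

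Once the weights adapt, the two quantities can separate. Widrow *et al.* [6] observed that a fast beamformer can modulate an interferer into a replica of the target and subtract it, while satisfying the gain constraint at every instant. Section IV-A shows that a switching guarantee on output power compels this behavior for some correlated targets.

Guarantees against an unobserved clean signal are known when the disturbance, here the target, has independent samples. They cover switching prediction [7], universal filtering [8], [9], and tracking of a piecewise-constant mean, where each change costs order $\ln n$ [10]. Related sequential estimation results allow mixing noise [11]. The $H^\infty$ theory allows arbitrary disturbances, but bounds the error by their total energy [12]. None of these gives a sublinear switching guarantee for a band-limited Gaussian target, which is perfectly predictable from its past.

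This paper treats all sub-Gaussian targets of known level, with a known steering vector and arbitrary bounded interference. Theorem 1 bounds the waveform regret, with only polylogarithmic dependence on the interference power. Theorem 2 gives a lower bound for every causal method. For a fixed array, under the range conditions stated after Theorem 2, they show that one switch costs order $\sigma^2\ln^{3/2}n$. Temporal dependence thus makes the familiar logarithmic cost unattainable.

Several earlier ideas are used. The change statistic is that of Willsky and Jones [13]. Alarms are randomized so that they reveal little about the target, in the spirit of the sparse vector technique [14] and of information bounds on selection bias [15]. The outer step of the lower bound follows a standard dichotomy between cautious and responsive learners, as in [16].

## II. Signal Model

An array of $N=d+1\ge2$ sensors records real snapshots
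$$\mathbf x[t]=\boldsymbol\nu\,s[t]+\mathbf v[t],\qquad t=1,\dots,n,$$
where $\boldsymbol\nu$ is a known unit vector. The interference plus noise $\mathbf v$ is an arbitrary deterministic sequence with $\|\mathbf v[t]\|^2\le A_v$. A bounded random sequence independent of the target is covered by conditioning.

The target has *level* $\sigma^2$ if
$$\mathbb E\exp\Big(\sum_t g_t\,s[t]\Big)\le\exp\big(\sigma^2\|g\|^2/2\big)\quad\text{for all }g\in\mathbb R^n.\tag{1}$$
This includes every zero-mean Gaussian target with covariance at most $\sigma^2I$, in particular every stationary one with power spectral density at most $\sigma^2$.

A sequential beamformer is any rule, possibly randomized, that computes $z[t]$ from $\mathbf x[1],\dots,\mathbf x[t]$. Its *waveform regret* is
$$\mathcal R_k=\mathbb E\sum_{t}(z[t]-s[t])^2-L_k^*,\qquad L_k^*=\min\sum_t(\mathbf w[t]^T\mathbf v[t])^2 .$$
The minimum is over weight sequences with at most $k$ changes, $\boldsymbol\nu^T\mathbf w[t]=1$ and $\|\mathbf w[t]\|^2\le A_w$, where $A_w\ge1$. The oracle thus knows the entire interference record.

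The sidelobe-canceller form [17] is used throughout. Let the columns of $\mathbf B$ be an orthonormal basis of $\boldsymbol\nu^\perp$, and put
$$m=\boldsymbol\nu^T\mathbf v,\qquad y=\boldsymbol\nu^T\mathbf x=m+s,\qquad u=\mathbf B^T\mathbf x=\mathbf B^T\mathbf v .$$
Distortionless weights have the form $\boldsymbol\nu-\mathbf B\theta$. Writing $z=y-\hat m$ gives $z-s=m-\hat m$, so the task is to estimate the leakage $m$ causally.

If the target samples are independent and the weights use only past snapshots, then $\mathbb Ez[t]^2=\mathbb Es[t]^2+\mathbb E(z[t]-s[t])^2$. Output-power regret then bounds $\mathcal R_k$. Under (1) alone, this identity fails.

## III. Target-Preserving Switching Beamformer

Let $Q=\lceil\max\{n,A_vA_w/\sigma^2,Q_0\}\rceil$ and $K=\ln Q$. Divide $y,m,s$ by $\sigma$ and multiply $u$ by $\sqrt{A_w}/\sigma$. Then $\sigma=1$, the oracle has $\|\theta\|\le1$, and $|m[t]|,\|u[t]\|\le\sqrt Q$. The parameters are
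$$\ell_0=\sqrt K+d\ln K,\quad \ell=C_1\ell_0,\quad R=50K\ell,\quad \Lambda=C_2dK,$$
$$\epsilon=K^{-3},\quad \Delta=Q^{-4},\quad\lambda=Q^{-6},\quad M=12dK^4 .$$
The absolute constants $C_1,C_2\ge1$ are fixed at the end of the proof. The absolute constant $Q_0$ is then taken large enough that $K\ge300^2$ and $\ell\le dK$. The letter $C$ denotes absolute constants independent of $C_1,C_2$, while $O(\cdot)$ may depend on them.

### A. Constructing a Sequential Algorithm

#### 1) Least-squares identities

Hold sample $t$ constant on $(t-1,t]$, so that all signals lie in $L^2[0,n]$. Multiples of $\Delta$ are called *grid times*. There are at most $Q^5$ grid steps.

If $\xi$ is the image of $s$ under a deterministic linear contraction, then
$$\mathbb Ee^{\langle g,\xi\rangle}\le e^{\|g\|^2/2},\qquad
\mathbb Ee^{\langle\xi,D\xi\rangle}\le\det(I-2D)^{-1/2}\le e^{2\operatorname{tr}D}\tag{2}$$
for $0\preceq D\preceq I/4$. The second bound follows from the first by writing the quadratic exponential as a Gaussian average of linear ones [18].

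A *filter* $H$ is specified by an interval $[r,r']$, features $\psi(t)\in\mathbb R^d$ and a loading matrix $A\succ0$. It vanishes outside the interval. Inside, it performs recursive least squares:
$$(Hf)(t)=\psi(t)^TS(t)^{-1}\!\int_r^t\!\psi f,\qquad S(t)=A+\int_r^t\!\psi\psi^T .$$
Put $\Omega=H+H^*$, and define $P\succeq0$ by $\langle f,Pf\rangle=\|\int_r^{r'}\psi f\|^2_{S(r')^{-1}}$.

**Lemma 1.** *The operator $I-H$ is a contraction, and on $[r,r']$,*
$$\|f-Hf\|^2=\min_\beta\{\|f-\psi^T\beta\|^2+\beta^TA\beta\}.$$
*Each of $P$, $H^*H$ and $HH^*$ is at most $\Omega$. Moreover, $\Omega\preceq4I$ and $\operatorname{tr}\Omega=\ln\det S(r')-\ln\det A$.*

*Proof.* The derivative of $\|\int_r^t\psi f\|^2_{S(t)^{-1}}$ is $2fHf-(Hf)^2$. Hence $\Omega=P+H^*H$ and $\|f-Hf\|^2=\|f\|^2-\langle f,Pf\rangle$, which is the stated minimum. The adjoint of $I-H$ is also a contraction, so $HH^*\preceq\Omega$. Also $\|H\|\le2$. Finally,
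$$\operatorname{tr}H^*H=\int\psi^TS^{-1}(S-A)S^{-1}\psi=\ln\frac{\det S(r')}{\det A}-\operatorname{tr}\big(I-AS(r')^{-1}\big),$$
and the last trace equals $\operatorname{tr}P$. ∎

#### 2) The strategy

Time is divided into *epochs* with grid endpoints. In an epoch starting at $a$, the base filter $H_0$ has features $u$, loading $I$ and Gram matrix $S_0(t)$. Its residual is
$$\rho=(I-H_0)y=\bar\rho+\xi,\qquad \bar\rho=(I-H_0)m,\qquad\xi=(I-H_0)s .$$
The leakage estimate is
$$\hat m=H_0y+h,\qquad h=\sum_j\mu_jH_j\rho,\tag{3}$$
where the $H_j$ are correction filters. Their blend weights $\mu_j\ge0$ total at most $1/4$ at every time.

The *yield* of a correction is $\langle\rho,\Omega\rho\rangle$. Its *cancellation cost* is
$$\mathcal N(H)=2\langle\xi,H\bar\rho\rangle-\tfrac18\|H\bar\rho\|^2+2\langle\xi,\Omega\xi\rangle .$$

**Lemma 2.** *On each epoch,*
$$\|m-\hat m\|^2\le\|\bar\rho\|^2-2\langle H_0^*\bar\rho,s\rangle+2\|H_0s\|^2-\sum_j\mu_j\big[\tfrac14\langle\rho,\Omega_j\rho\rangle-\mathcal N(H_j)\big].\tag{4}$$
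*For deterministic epochs and deterministic filters on disjoint intervals,*
$$\mathbb E\exp\Big(\tfrac1{64}\sum_j[\mathcal N(H_j)-4\operatorname{tr}\Omega_j]\Big)\le1.\tag{5}$$

*Proof.* Expand the square of $m-\hat m=\bar\rho-H_0s-h$, and use
$$\|H_0s+h\|^2\le2\|H_0s\|^2+\tfrac12\sum_j\mu_j\|H_j\rho\|^2 .$$
By Lemma 1, each correction satisfies
$$2\langle\bar\rho,H\rho\rangle-\tfrac12\|H\rho\|^2\ge\tfrac12\langle\rho,\Omega\rho\rangle-2\langle\xi,H\bar\rho\rangle-\langle\xi,\Omega\xi\rangle .$$
Together with $\|H\bar\rho\|^2\le2\langle\rho,\Omega\rho\rangle+2\langle\xi,\Omega\xi\rangle$, this gives (4).

For deterministic epochs, $s\mapsto\xi$ is a contraction. The vectors $H_j\bar\rho$ are orthogonal, and $\sum_j\Omega_j\preceq4I$. Separating the quadratic term in $\xi$ by Cauchy–Schwarz and applying (2) gives (5). ∎

The filters will be selected from the data, so (5) does not apply directly. A union bound over start times costs order $K$ per filter. The randomization below reduces this cost to order $\ell_0$.

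#### 3) Assigning alarm probabilities

The following quantities are defined up to time $n$, as though the current epoch never ended. Let $\phi=S_0^{-1}u$. Since $\phi\phi^T$ is the derivative of $-S_0^{-1}$, one has $\int\phi\phi^T\preceq I$. Define
$$V(b,t)=\int_b^t(\phi\phi^T+\lambda I),$$
$$X(b,t)=\Big\|\int_b^t\phi\rho\Big\|^2_{V(b,t)^{-1}}=\max_\beta\int_b^t\big[2\rho\,\phi^T\beta-(\phi^T\beta)^2-\lambda\|\beta\|^2\big].\tag{6}$$
The *evidence* $X$ is subadditive over adjacent intervals and is at most $\int_b^t\rho^2$. It equals $\langle\rho,P_{b,t}\rho\rangle$ for an operator $0\preceq P_{b,t}\preceq I$ of rank at most $d$, supported on $[b,t]$.

Every grid time $b\ge a$ starts a *detector*. Its *mesh times* are $t_0=b+\Delta$ and the solutions $t_c$ of
$$\ln\det V(b,t_c)=\ln\det V(b,t_0)+c\epsilon,\qquad c=1,2,\dots$$
Given $a$, these times do not depend on the target. The eigenvalues of $V(b,t_c)$ lie in $[Q^{-10},2]$. Hence $c\epsilon\le11dK$, and a detector has at most $M$ mesh times. The pair $q=(b,c)$ is assigned the *rate*
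$$\alpha_q=Q^{-11}\exp\Big(\frac{X_q^*}{\ell}-\frac{3c\epsilon}{d}\Big),\qquad X_q^*=\max_{c'\le c}X(b,t_{c'}).\tag{7}$$
In particular, $X_q^*\ge44K\ell$ implies $\alpha_q\ge1$.

Some mesh times are *checkpoints*. The first is $c=0$. The successor of checkpoint $c$ is the first $c'>c$ with
$$X^*_{(b,c')}\ge X^*_{(b,c)}+\ell\qquad\text{or}\qquad(c'-c)\epsilon\ge d .$$
Checkpoint $c$ *succeeds* if the first condition holds at its successor.

#### 4) Algorithmic description

Each epoch runs the following rules.

1. **Standing correction.** The filter $H_0$ is applied to $\rho$ with blend weight $1/12$.
2. **Alarms.** A *round* begins at the start of the epoch and after each alarm. In a round beginning at $r_0$, the detectors with $b\ge r_0$ are *eligible*. Each of their checkpoints tosses an independent coin with heads probability $\min\{1,\alpha_q\}$. Coins are tossed in time order, with ties ordered by $b$. The first head raises an alarm and ends the round.
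3. **Probes.** An alarm from detector $b$ at time $r$ starts a filter with features $\phi$, loading $K^{-2}V(b,r)$ and blend weight $1/12$. This *probe* stops at the successor checkpoint, the next alarm or the end of the epoch, whichever comes first.
4. **Ladders.** Each alarm also starts a *ladder* at the first grid time not before the alarm. A ladder is a succession of filters, called *rungs*, with features $\phi$ and loading $Q^{-10}I$. The first rung has blend weight $d/\Lambda$. A rung is completed at the first grid time at which its $\langle\rho,P\rho\rangle$ reaches $\Lambda$. The next rung then starts with twice the weight.
5. **Restart.** The epoch ends when the current rung weights total more than $1/12$, or at time $n$. At coincident times, coins are tossed before ladders are updated.

At most one probe runs at a time, so the blend weights total at most $1/4$.

The estimate $\hat m[t]$ is the average of (3) over $(t-1,t]$, clipped to $[-\sqrt Q,\sqrt Q]$. Neither operation increases the error. Each filter output is an inner product with $u[t]$. Hence $z[t]=\mathbf w[t]^T\mathbf x[t]$ for a distortionless $\mathbf w[t]$ computed from $\mathbf x[1],\dots,\mathbf x[t]$.

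### B. Deriving an Upper Bound

Let $n_E$ and $n_A$ count epochs and alarms. The proof shows that probe yields pay for alarms and ladder yields pay for restarts.

#### 1) A typical event

For every possible epoch with grid endpoints, consider:

- $\langle s,\Omega_0s\rangle$, $\langle\xi,\Omega_0\xi\rangle$ and $-2\langle H_0^*\bar\rho,s\rangle-\frac1{96}\|H_0^*\bar\rho\|^2$;
- $\mathcal N(H_0)$, and $\mathcal N(H)$ for every possible rung;
- $\langle\xi,P_{b,t}\xi\rangle$ for every detector $b$ and each of its grid or mesh times $t$.

There are at most $e^{CdK}$ such variables. By (2), (5) and Lemma 1, each variable $Z$ satisfies $\mathbb Ee^{Z/192}\le e^{CdK}$.

Let $\mathcal G$ be the event that all of them are at most $CdK$, for a larger $C$, and that $\max_t|s[t]|\le\sqrt Q$. This event depends only on $s$, and $\Pr(\mathcal G^c)\le Q^{-2}$.

On $\mathcal G$, the base coefficient vector has norm at most $\|y\|\le2Q$. Thus $\rho^2\le16Q^3$, and each grid step carries evidence at most $16/Q\le\epsilon$.

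#### 2) Bounding the evidence

**Lemma 3.** *Let $s\in\mathcal G$. Suppose all checkpoints strictly before $t^*$ of the detectors $b\ge r_0$ have rate below one. Then, for these detectors and $t\le t^*$,*
$$X(b,t)\le R,\qquad\text{and}\qquad X(b,t)\le X(b,t_c)+\ell\ \text{ if }t\in[t_c,t_{c+1}].$$

*Proof.* First consider times up to which all these evidences are at most $R$. For $t\in[t_c,t_{c+1}]$, the definition of the mesh gives $V(t_c,t)\preceq\epsilon V(b,t)$. Split $[t_c,t]$ into a grid interval and at most two partial steps. The triangle inequality gives
$$\sqrt{X(b,t)}\le\sqrt{X(b,t_c)}+\sqrt{\epsilon R}+2\sqrt\epsilon .$$
Therefore $X(b,t)-X(b,t_c)\le6R\sqrt\epsilon\le\ell$.

Now suppose some evidence first reaches $R$ at $t\le t^*$. Every earlier checkpoint has $X^*<44K\ell$, so every earlier mesh time has $X^*<44K\ell+\ell$. Then $X(b,t)<44K\ell+2\ell<R$, a contradiction. ∎

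The hypothesis holds up to the end of any actual round. Consequently, on $\mathcal G$,
$$X(b,t)=O(K\ell_0)\quad\text{for all grid times }b<t\text{ in one epoch}.\tag{8}$$
Indeed, the evidence from $b$ to the next alarm is at most $R$. Apart from a partial grid step, the remainder is covered by that alarm's ladder. The ladder has at most $\log_2(C_2K)$ rungs. Since $\lambda\Delta=Q^{-10}$, each grid prefix of a rung has evidence at most $\Lambda+1$. Subadditivity gives (8).

#### 3) The yield of the probes

Every probe, running on $[r,r']$, satisfies
$$\operatorname{tr}\Omega\le\ln\frac{\det V(b,r')}{\det(K^{-2}V(b,r))}\le2d+2d\ln K\le3d\ln K.\tag{9}$$
Suppose its checkpoint succeeds and it runs to the successor $r'$. Split off the loading $K^{-2}V(b,r)$ in the variational formula (6). This gives
$$X(b,r)+\ell\le X(b,r')\le\frac{X(b,r)}{1-K^{-2}}+\langle\rho,P\rho\rangle .$$
On $\mathcal G$ one has $X(b,r)\le R$, so the probe has yield at least $\ell/2$.

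Call an alarm *good* if its probe ends in this way or is stopped by the end of the epoch. If $n_G$ alarms are good, the probes have total yield at least $(n_G-n_E)\ell/2$.

**Lemma 4.** *For every $s\in\mathcal G$, $\ \mathbb E[n_A\mid s]\le36\,\mathbb E[n_G\mid s]+1$.*

*Proof.* Condition on $s$ and on the coins used before a given round. This determines the time $e_0$ at which the epoch would end without further alarms. Let $t^*$ be the first time at which the total rate of the eligible checkpoints exceeds $1/2$, or $e_0$ if that comes first. Let $W$ be their total rate up to and including $t^*$. The round produces an alarm with probability at most $2W$.

Let $W^+$ be the total rate of eligible checkpoints that succeed and have their successor by $t^*$. Lemma 3 applies up to $t^*$. Passing to a successor therefore multiplies the rate by at most $e^2$ after a success, and by at most $e^{-2}$ otherwise. Initial checkpoints have total rate at most $eQ^{-6}$. Hence
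$$W\le eQ^{-6}+e^2W^++e^{-2}W,\qquad\text{so}\qquad W\le9W^++4Q^{-6}.$$

Regard all coins as tossed in advance, and take $q$ counted in $W^+$. With probability at least $\alpha_q/2$, its coin is the only head among the eligible checkpoints strictly before $t^*$. These events are disjoint. On each of them the alarm is good, because the next round of the same epoch uses a subset of the same detectors. Thus
$$\Pr(\text{alarm})\le36\Pr(\text{good alarm})+8Q^{-6}.$$
Summing over at most $2Q^5$ rounds proves the claim. ∎

#### 4) The cancellation cost of the probes

**Lemma 5.** *The probes satisfy*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{\rm probes}\mathcal N(H)-C\ell_0n_A-CKn_E\Big)\Big]\le128 .$$

*Proof.* A *transcript* $\omega$ lists the alarms and epoch ends in order. An epoch end is recorded by its grid time. An alarm is recorded by its pair $q$ and by how its probe stops: at a specified mesh time, or at the next record. A transcript determines $\bar\rho$, the map $s\mapsto\xi$ and all probes.

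*Step 1: the probability of one alarm.* Fix an epoch start and a round start. Order all mesh pairs of the eligible detectors by time and then by $b$. This order does not depend on $s$. Put $T_q=\sum_{q'\le q}\alpha_{q'}$.

Let $s\in\mathcal G$, and suppose $q$ has probability $p_q>0$ of being the alarm. If $F$ is the total rate of the checkpoints preceding $q$, then
$$p_q\le\min\{1,\alpha_q\}e^{-F}\le\frac{\alpha_q}{\alpha_q+F}\le eM\frac{\alpha_q}{T_q}.\tag{10}$$
The middle inequality uses $1+F\le e^F$. The last holds because each mesh rate is at most $e$ times the rate of its detector's latest checkpoint.

*Step 2: removing the target.* Define $\bar X_q^*$, $\bar\alpha_q$ and $\bar T_q$ with $\bar\rho$ in place of $\rho$. Put
$$\Xi_q^2=\max_{c'\le c}\langle\xi,P_{b,t_{c'}}\xi\rangle,\qquad Y_q=e^{\Xi_q^2/16},\qquad\bar Y_q=\sum_{q'\le q}\frac{\bar\alpha_{q'}}{\bar T_q}Y_{q'} .$$
For $q'\le q$, Lemma 3 gives $X^*_{q'}\le R$. The square roots of $X^*_{q'}$ and $\bar X^*_{q'}$ differ by at most $\Xi_{q'}$. Therefore
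$$\Big|\ln\frac{\alpha_{q'}}{\bar\alpha_{q'}}\Big|\le\frac{2\sqrt R\,\Xi_{q'}+\Xi_{q'}^2}{\ell}\le\frac{\Xi_{q'}^2}{16}+\frac{1600K}{\ell}.\tag{11}$$
The last term is at most $C\ell_0$ because $\ell\ge\sqrt K$. This requirement produces the exponent $3/2$.

Apply (11) to the numerator and denominator of (10), and bound the resulting harmonic mean by the arithmetic mean. This gives
$$p_q\le e^{C\ell_0}\,\frac{\bar\alpha_q}{\bar T_q}\,Y_q\bar Y_q.\tag{12}$$
Different rounds use different coins. Hence $\Pr(\omega\mid s)$ is at most the product of (12) over the alarms of $\omega$.

*Step 3: averaging for a fixed transcript.* Operators $P_{b,t}$ from different rounds have disjoint supports. Replace each maximum in $Y_q^4$ by a sum, expand the product and use (2). This gives
$$\mathbb E\prod Y_q^4\le(Me^{d/2})^{n_A}.$$
By convexity, the same bound holds for $\prod\bar Y_q^4$. Hölder's inequality with exponents $4,4,2$, together with (5) and (9), now yields
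$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Pr(\omega\mid s)\,e^{\frac1{128}\sum\mathcal N}\Big]\le\prod_{\rm alarms}e^{C\ell_0}\frac{\bar\alpha_q}{\bar T_q}.\tag{13}$$

*Step 4: summing over transcripts.* Only pairs $q$ that can be the alarm for some $s\in\mathcal G$ matter. For these, $\bar X^*_{q'}\le2R+CdK$ for all $q'\le q$, and so $\bar T_q\le e^{CdK}$. The first pair in the order has $\bar\alpha\ge Q^{-11}$. Each later ratio $\bar\alpha_q/\bar T_q$ is at most the increment of $\ln\bar T_q$. Within a round, therefore,
$$\sum_q\bar\alpha_q/\bar T_q\le CdK\le e^{C\ell_0}.$$

Multiply (13) by $e^{-C'\ell_0n_A}Q^{-6n_E}$, with $C'$ a sufficiently large absolute constant. The right side becomes a product of weights, one for each record. Given the earlier records, the possible alarm records have total weight at most $1/2$, including their $M+1$ stopping choices. The possible epoch ends also have total weight at most $1/2$. No complete transcript extends another, so the products sum to at most one:
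$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\tfrac1{128}\sum\mathcal N-C'\ell_0n_A-6Kn_E\Big)\Big]\le1 .$$
The inequality $x\le e^x$ finishes the proof. ∎

#### 5) The regret bound

Work on $\mathcal G$ and sum (4) over the epochs.

*The base error.* Intersect the epochs with the oracle's segments. Consider a piece $[b,t]$ with oracle coefficient $\theta$, and put $f=m-u^T\theta$. If the piece begins an epoch, Lemma 1 gives $\int_b^t\bar\rho^2\le\int_b^tf^2+1$.

There are at most $k$ other pieces. On one of them, let $H_b$ be the filter with features $u$ and loading $S_0(b)$. Direct substitution gives
$$f-H_bf=\bar\rho-\phi^T\beta,\qquad\beta=S_0(b)\theta-\int_a^bum,\qquad\|\beta\|\le3Q^2 .$$
Since $I-H_b$ is a contraction, (6) and (8) imply
$$\int_b^t(\bar\rho^2-f^2)\le\langle\bar\rho,P_{b,t}\bar\rho\rangle+\lambda n\|\beta\|^2\le2X(b,t)+CdK=O(K\ell_0).$$
In total, $\|\bar\rho\|^2\le L_k^*+n_E+O(kK\ell_0)$.

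*The standing correction.* By Lemma 1,
$$\|H_0^*\bar\rho\|^2\le2\langle\rho,\Omega_0\rho\rangle+2\langle\xi,\Omega_0\xi\rangle .$$
The second and third terms of (4) thus total at most $\frac1{48}\langle\rho,\Omega_0\rho\rangle+CdK$. The standing correction cancels the first part, leaving $CdK$ per epoch.

*The ladders.* The completed rungs of a ladder have total weight equal to its final weight minus $d/\Lambda$. Each has yield at least $\Lambda$. The final weights total more than $1/12$ in every epoch except possibly the last. All rung weights in an epoch total at most $2$, and each rung has cost at most $CdK$.

Adding the probes and using $\ell\le dK$ gives
$$\|m-\hat m\|^2\le L_k^*+O(kK\ell_0)+CdKn_E-\frac{\Lambda}{48}(n_E-1)+\frac d4n_A-\frac{\ell}{96}n_G+\frac1{12}\sum_{\rm probes}\mathcal N .$$
Take expectations on $\mathcal G$ and apply Lemmas 4 and 5. The coefficients of $n_E$ and $n_A$ are then at most
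$$\Big(C-\frac{C_2}{48}\Big)dK\qquad\text{and}\qquad\Big(C-\frac{C_1}{96\cdot36}\Big)\ell_0 .$$
Choose $C_1$ and $C_2$ to make both negative. The remaining terms are $L_k^*+O((k+1)K\ell_0)$. Outside $\mathcal G$, the clipped error is at most $4Q^2$, which contributes at most $4$ in expectation. Restoring the units proves the following.

**Theorem 1.** *Given $\boldsymbol\nu,n,\sigma^2,A_v,A_w$, the beamformer above satisfies*
$$\mathcal R_k=O\Big(\sigma^2(k+1)\big[K^{3/2}+dK\ln K\big]\Big),\qquad K=\ln\big\lceil\max\{n,A_vA_w/\sigma^2,Q_0\}\big\rceil,$$
*with an absolute implied constant. This holds simultaneously for every $k\ge0$, every sequence with $\|\mathbf v[t]\|^2\le A_v$, and every target satisfying (1).*

The construction maintains polynomially many least-squares recursions in $Q$. Averaging its weights over the coins gives a deterministic beamformer with the same guarantee. It is designed to establish the rate, and its constants are far from practical.

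## IV. Limits on Sequential Beamformers

### A. Demonstrative Example

The bound stated in [1] has the form
$$\sum_tz[t]^2\le\min\sum_t(\mathbf w[t]^T\mathbf x[t])^2+\Gamma(k+1)\ln\frac{en}{k+1}\qquad(0\le k<n).\tag{14}$$
Suppose a beamformer satisfies (14) whenever $\|\mathbf x[t]\|^2\le2$, with $A_w=2$.

Take $m=0$ and $u[t]=e_1$. The scene is stationary, and the fixed weight $\boldsymbol\nu$ has zero error. Let the target consist of independent random signs, each held for $T$ samples, where $T$ divides $n$. It has level $T$.

The choice $\theta[t]=s[t]e_1$ produces zero output with $n/T$ segments. By (14), $\|z\|^2\le\Gamma n\ln(eT)/T$. Since $\|s\|^2=n$, Cauchy–Schwarz gives the following.

**Proposition 1.** *In this scene, every beamformer satisfying (14) has*
$$\mathcal R_0\ge n\Big(1-2\sqrt{\Gamma\ln(eT)/T}\Big).$$

For large fixed $T$, almost the entire target is lost. In the same scene, Theorem 1 gives error $O(T\ln^{3/2}n)$ for a fixed array.

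The example also shows that knowledge of $\sigma^2$ cannot be dropped. The same data arise with no target and with leakage that changes every $T$ samples. The errors under the two explanations sum to at least $n/2$. Taking $T=\sqrt n$ shows that, for large $n$, no single beamformer meets the bound of Theorem 1 at both levels $1$ and $T$.

### B. Deriving a Lower Bound

Set $\sigma=1$. In the constructions below $|m[t]|\le1$, so $\hat m=y-z$ may be clipped to $[-1,1]$.

#### 1) Cautious beamformers adapt slowly

Fix an integer $L\ge2$ and a window of $L^3$ samples, and let $\delta=e^{-14L^2}$. Call a causal map $h:[-1,1]^{L^3}\to[-1,1]^{L^3}$ *cautious* if
$$\mathbb E\|m-h(m+s)\|^2\le\|m\|^2+\delta\tag{15}$$
for every $m$ and every finitely valued target $s$ of level one with $m+s\in[-1,1]^{L^3}$.

**Lemma 6.** *Every cautious map satisfies $\|\mathbf 1-h(\mathbf 1)\|^2\ge L^3/2$.*

*Proof.* For a Bernoulli variable $Z$ with mean $p<1/2$, the Kearns–Saul inequality [19] states that
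$$\mathbb Ee^{\gamma(Z-p)}\le\exp\frac{(1-2p)\gamma^2}{4\ln((1-p)/p)}\qquad(\gamma\in\mathbb R).$$
Take $p=1/(1+e^{3L})$. Then $(Z-p)g$ has level $\|g\|^2/(6L)$ for every vector $g$.

Divide the window into $L^2$ blocks of length $L$. For $1\le i\le L$, let $\mathcal Y_{i,j}$ consist of the sequences that equal a constant $\pm i/L$ on each of the first $j$ blocks and vanish afterwards. Let $h_j(y)$ be the sum of $h(y)$ over block $j$, and put
$$U_{i,j}=\max_{y\in\mathcal Y_{i,j}}\sum_{j'\le j}|h_{j'}(y)|,\qquad U_{i,0}=0 .$$

If $y\in\mathcal Y_{1,j}$, then $\|y\|^2\le L$. Apply (15) with $m=0$ and $s=(Z-Z')y$, where $Z'$ is an independent copy of $Z$. This gives $p(1-p)\|h(y)\|^2\le\delta$, and so
$$U_{1,j}\le2L^{3/2}e^{3L/2}\sqrt\delta\le e^{3L}\sqrt\delta .$$

Now take $y\in\mathcal Y_{i,j}$ with $i\ge2$. Choose $y'\in\mathcal Y_{i-1,j}$ with the signs of $y$ on the first $j-1$ blocks and the sign opposite to $h_j(y)$ on block $j$. Then $\|y-y'\|^2\le L+4L$. Put
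$$m=py+(1-p)y',\qquad s=(Z-p)(y-y').$$
The target has level one, and the observation is either $y$ or $y'$. By (15),
$$p\langle m,h(y)\rangle+(1-p)\langle m,h(y')\rangle\ge-\delta/2 .$$

The sequence $m$ is constant on blocks, is bounded by $i/L$ and vanishes after block $j$. On block $j$ it opposes $h_j(y)$ and has magnitude at least $i/(3L)$. By causality, $\sum_{j'<j}|h_{j'}(y)|\le U_{i,j-1}$. Dividing by $pi/L$ therefore gives
$$\tfrac13|h_j(y)|\le U_{i,j-1}+e^{3L}(U_{i-1,j}+L\delta).$$
It follows that
$$U_{i,j}\le4U_{i,j-1}+3e^{3L}(U_{i-1,j}+L\delta).$$
By induction, $U_{i,j}\le8^j(12e^{3L})^i\sqrt\delta$. In particular, $U_{L,L^2}\le e^{7L^2}\sqrt\delta=1$. Hence $\|\mathbf 1-h(\mathbf 1)\|^2\ge L^3-2\ge L^3/2$. ∎

#### 2) Constructing the environment

Let $u[t]=e_1$. The environment is built one window at a time, with independent targets in different windows, so the full target has level one.

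Suppose the earlier windows have been specified. Let $h(y)$ be the beamformer's estimate in the next window when the data there are $y$, averaged over the earlier targets and its internal randomness. This map is causal. By Jensen's inequality, its error is at most the beamformer's. There are two cases.

- If $h$ is not cautious, use a pair $(m,s)$ violating (15). The regret in this window against $\theta=0$ exceeds $\delta$.
- If $h$ is cautious, use $m=\mathbf 1$ and $s=0$. The regret in this window against $\theta=e_1$ is at least $L^3/2$, and the oracle spends at most two switches.

After $\lfloor k/2\rfloor$ windows of the second kind, and on any leftover samples, set $m=s=0$. The resulting interference is deterministic, and
$$\mathcal R_k\ge\min\big\{\lfloor k/2\rfloor L^3/2,\ \delta\lfloor n/L^3\rfloor\big\}.$$
Choose $L=\lfloor\frac14\sqrt{\ln(n/k)}\rfloor$, so that $\delta\ge(k/n)^{7/8}$. For $k\ge2$ and large $n/k$, the minimum is at least a constant times $k\ln^{3/2}(n/k)$.

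#### 3) The regret bound

The dependence on the array size follows from a standard Bayesian argument. Take a white Gaussian target and $k$ segments of length $d\lfloor n/(kd)\rfloor$, with zero interference afterwards. Let $u[t]$ cycle through $\sqrt d\,e_1,\dots,\sqrt d\,e_d$, and let $m=u^T\theta$.

In each segment, draw the coordinates of $\sqrt d\,\theta$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. By the van Trees inequality [20], the mean squared error at the $i$th visit to a coordinate is at least $1/(i+\pi^2)$. The oracle has zero error, so some draw has regret at least a constant times $kd\ln(n/(kd))$. Taking the worse of the two environments proves the following.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $k\ge2$, $n\ge C_0kd$, $A_v\ge N\sigma^2$ and $A_w\ge2$. For every sequential beamformer, there are an admissible interference sequence and a target of level $\sigma^2$ such that*
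$$\mathcal R_k\ge c\,\sigma^2k\Big[\ln^{3/2}\frac nk+d\ln\frac n{kd}\Big].$$

Suppose also that $kd\le n^{1-\varepsilon}$ and $A_vA_w/\sigma^2\le n^{1/\varepsilon}$ for a fixed $\varepsilon>0$. Theorems 1 and 2 then agree within a factor $O(\ln\ln n)$. For a fixed array, and more generally for $d\le\sqrt{\ln n}/\ln\ln n$, they agree within a constant:
$$\inf_{\text{beamformers}}\ \sup_{\mathbf v,\,s}\ \mathcal R_k=\Theta\big(\sigma^2k\ln^{3/2}n\big).$$

## V. Conclusion

A switching guarantee on output power can force a beamformer to cancel a correlated target. A guarantee on the recovered waveform is nevertheless possible for arbitrary bounded interference and every sub-Gaussian target of known level. In the regime identified above, each switch costs order $\sigma^2\ln^{3/2}n$, and no causal method does better.

Two questions remain open. The first is whether the factor $\ln\ln n$ in the array-size term is necessary. The second concerns Gaussian targets with unknown covariance. Theorem 1 covers them, but Lemma 6 uses non-Gaussian targets, so their optimal exponent is shown here only to lie between $1$ and $3/2$.
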